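# A characterization of bounded-rank decision trees by an exchange axiom for decision lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Galesi characterized bounded-rank decision trees by *tree-like* decision lists, which are generated by a grammar that copies the tree. We replace the grammar by one condition on pairs of rules, similar to the exchange axiom for matroids. The condition ignores the order of literals, can be tested in polynomial time, and defines a strictly larger class of lists. We prove that the rank of a Boolean function is exactly the least width of a list for it that satisfies the condition.

We then allow the condition to fail for $d$ literals in each pair. For every fixed $d\ge1$ and $2\le k\le n/12$, the largest rank of a function computed by such a list of width $k$ on $n$ variables is $\Theta(k\log(n/k))$. The lower bound also gives functions that have a partition into $N$ monochromatic subcubes but need decision trees of size $N^{\Omega(\log N)}$.

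## 1 Introduction

A decision list [R] is a sequence of rules, and the first rule whose term is true determines the output. Its *width* is the largest number of literals in a term. The *rank* of a decision tree was introduced in [EH]. Two results connect these measures:

- Blum [Bl] turned every tree of rank $k$ into a list of width at most $k$;
- Galesi [G] defined tree-like lists, together with a rank for them, and proved that tree-like lists of rank $k$ and trees of rank $k$ can be converted into each other in polynomial time.

A converse to Blum's theorem needs some hypothesis on the list, since $x_1x_2\vee\dots\vee x_{n-1}x_n$ has width $2$ and rank $n/2$ [DM]. Galesi's hypothesis is that the list has been assembled recursively along a tree, and its rank is read from that recursion. Here we obtain a converse from a condition that mentions no tree. We attach to every list a *defect*, which counts failures of an exchange property between two rules, and we call the lists of defect $0$ *exchange lists*. We prove the following.

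- Every tree-like list is an exchange list (Theorem 1), and the inclusion is strict.
- An exchange list of width $k$ can be converted in polynomial time into a tree of rank at most $k$, with at most one leaf per rule (Theorem 2). Hence rank equals least exchange width. On a tree-like list the resulting rank is also at most Galesi's rank of the list.
- A list of width $k$ and defect $d$ computes a function of rank at most $(2d+2)k\ln(4en/k)$ (Theorem 3). If the condition is imposed only on rules with different outputs, the rank bounds roughly double (Theorem 4).
- Defect $1$ already allows rank $\Omega(k\log(n/k))$ and tree size $2^{\Omega(k\log^2(n/k))}$ (Theorem 5). Both bounds are tight for each fixed $d\geq1$. In particular, $0$ is the only value of the defect for which bounded width implies bounded rank.

The last result bears on a question studied by Savický [S]: how large must a decision tree be for a function that has a partition into $N$ monochromatic subcubes? The best published lower bound we know is $2^{(\log N)^{2-\varepsilon}}$ for every $\varepsilon>0$, derived from [AKK] in [FHRSV, Theorem 4.14]. The bound $2^{\Omega(\log^2N)}$ was known when the subcubes may overlap [JRSW]. We prove it for partitions.

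Several ideas come from elsewhere. For positive terms, finite defect is the *shellability* condition of [BP], which is close to the locality axiom of LP-type problems [MSW]. Stronger forms of shellability for positive DNFs include the lexico-exchange property [BP, BCE] and tree-shellability [TNY]. Theorem 2 is in the spirit of the vertex decomposability of matroids [PB], and the counting in Theorem 3 adapts an argument of [EH]. Our hard lists are a combinatorial model of linear programming in the plane, where recursive instances have been used for streaming lower bounds [CC, AKZ]. We analyse them by a Delayer strategy in the sense of [PI].

## 2 Preliminaries

### 2.1 Definitions

We work with $n$ Boolean variables. The negation of a literal $\ell$ is $\bar\ell$. A *term* is a set of literals, read as their conjunction. A set of literals is *consistent* if it contains no pair $\ell,\bar\ell$, and two sets are *compatible* if their union is consistent.

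A consistent set $\sigma$ is also a *partial assignment*, and the inputs that satisfy it form a *subcube*. We write $P+\ell$ and $P-\ell$ for $P\cup\{\ell\}$ and $P\setminus\{\ell\}$.

### 2.2 Decision lists and decision trees

A *decision list* is a sequence of rules $L=(t_1,b_1),\dots,(t_m,b_m)$, where $b_i\in\{0,1\}$ and $t_m$ is the only empty term. Rule $j$ *fires* on an input if $t_j$ is the first true term, and then $f_L$ takes the value $b_j$. The *cell* of a rule is the set of inputs on which it fires. The *width* of $L$ is $\max_i|t_i|$.

A *decision tree* queries a variable at each internal node and has a constant at each leaf. Its *size* is its number of leaves. A leaf has rank $0$. A tree whose two subtrees have ranks $p$ and $q$ has rank $p\oplus q$, which is $p+1$ if $p=q$ and $\max(p,q)$ otherwise. The operation $\oplus$ is monotone in both arguments. We write $r(f)$ for the least rank of a tree for $f$.

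A tree is *reduced* if no path queries a variable twice. Removing repeated queries increases neither rank nor size. A reduced tree of rank $r\ge1$ has size at most $(en/r)^r$ [EH, Lemma 1].

**Definition 2.1 (Tree-like lists [G]).** The list $(\emptyset,b)$ is tree-like. Suppose that $U$ and $V$ are tree-like, that $V$ is the concatenation $V',V''$ with $V''$ nonempty, and that $\ell$ is a literal. Then the list obtained as follows is tree-like.

1. Add $\ell$ to each term of $U$, and $\bar\ell$ to each term of $V'$.
2. Merge these two sequences, preserving the order of each and ending with the last rule of $U$.
3. Append $V''$.

The same recursion defines a tree $G(L)$. Its root queries the variable of $\ell$, and continues with $G(U)$ if $\ell$ is true and with $G(V)$ otherwise. Galesi's rank of $L$ is the rank of $G(L)$. By induction, $G(L)$ has one leaf for each rule, and every input reaches the leaf of the rule that fires on it. In [G] the literals of a term are ordered. We discard that order.

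## 3 Exchange lists

When rule $j$ fires, all earlier terms are false. We record what unit propagation deduces from this.

**Definition 3.1.** A set $Q$ of literals is *$j$-closed* if, for all $g<j$ and $\ell\in t_g$,
$$t_g-\ell\subseteq Q\quad\Longrightarrow\quad\bar\ell\in Q .$$
Let $\mathrm{cl}_j(P)$ be the least $j$-closed set containing $P$, which may be inconsistent, and put $C_j=\mathrm{cl}_j(t_j)$. We say that $P$ *excludes* a term $t$ *at* $j$ if $\mathrm{cl}_j(P)$ and $t$ are incompatible.

**Definition 3.2 (Defect).** For $i<j$, define $\delta(i,j)$ by the first case that applies.

1. If $t_j$ does not exclude $t_i$ at $j$, then $\delta(i,j)=\infty$.
2. If $C_i$ and $t_j$ are incompatible, then $\delta(i,j)=0$.
3. Otherwise, $\delta(i,j)$ is the number of literals $z\in t_j\setminus t_i$ such that $t_j-z$ does not exclude $t_i$ at $j$.

The *defect* $\delta(L)$ is the maximum of these numbers, or $0$ if $m=1$. An *exchange list* is a list of defect $0$.

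Case 2 exempts pairs for which propagation shows that rule $i$ never fires while $t_j$ is true. For positive terms, defect $0$ in case 3 says:

> for every $z\in t_j\setminus t_i$ there is $\ell\in t_i$ such that $t_j-z+\ell$ contains a term earlier than $t_j$.

A finite defect is at most the width $k$. Computing the defect takes at most $k+1$ unit propagations per rule, and so takes polynomial time even when $k$ is unbounded.

**Lemma 3.1.**

(a) *A consistent set $Q$ is $j$-closed if and only if each $t_g$ with $g<j$ has a literal whose negation is in $Q$, or has at least two literals outside $Q$.*

(b) *$P$ excludes $t$ at $j$ if and only if no $j$-closed superset of $P$ is compatible with $t$. This property is preserved when $P$ is enlarged.*

(c) *Every input on which rule $j$ fires satisfies $C_j$. If $\delta(L)<\infty$, the cell of rule $j$ is exactly the set of inputs that satisfy $C_j$.*

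**Proof.** (a) Suppose that $Q$ is $j$-closed and $t_g$ has at most one literal outside $Q$. Since $t_g\neq\emptyset$, some $\ell\in t_g$ has $t_g-\ell\subseteq Q$, and so $\bar\ell\in Q$. Conversely, if $t_g-\ell\subseteq Q$, the stated condition gives a literal of $t_g$ whose negation is in $Q$. By consistency this literal is $\ell$.

(b) This holds because $\mathrm{cl}_j(P)$ is the least $j$-closed superset of $P$.

(c) If rule $j$ fires, the set of true literals contains $t_j$ and is $j$-closed, so it contains $C_j$. If the defect is finite, $C_j$ is incompatible with every earlier term, so rule $j$ fires whenever $C_j$ is satisfied. □

**Examples.**

1. Give the elements of a matroid positive weights with distinct subset sums. List the independent sets, as positive terms, by decreasing weight and with arbitrary outputs. We check that this is an exchange list.

   An independent set that is not the heaviest inside a superset can be improved there by one addition or one swap. So case 1 never occurs, and in case 3 the set $t_i$ is the heaviest independent subset of $t_i\cup t_j$. For $z\in t_j\setminus t_i$, the set $t_i+z$ then contains a circuit whose lightest element is $z$. Some other element $\ell$ of this circuit lies outside the span of $t_j-z$. Thus $t_j-z+\ell$ is independent and heavier than $t_j$.

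2. The uniform matroid of rank $2$ on $x,y,z$, with weights $4,3,2$, gives the terms
$$xy,\ xz,\ yz,\ x,\ y,\ z,\ \emptyset .$$
This exchange list is not tree-like, whatever order is put on the literals. In a tree-like list, every term before the first one-literal term mentions the variable of that term.

3. The list with terms $x_1x_2,\ x_3x_4,\ \emptyset$ has infinite defect.

## 4 Some remarks on building decision trees

Our upper bounds on rank use the following observation.

**Lemma 4.1.** *Suppose that some partial assignments are declared terminal, and that $f$ is constant on each of them. Let $\Phi$ be a nonnegative real function on partial assignments. Suppose that every nonterminal $\sigma$ has a literal $\ell$ on an unassigned variable with*
$$\Phi(\sigma+\ell)\le\Phi(\sigma)-1,\qquad \Phi(\sigma+\bar\ell)\le\Phi(\sigma).$$
*Then querying these literals until a terminal assignment is reached gives a reduced tree for $f$ of rank at most $\Phi(\emptyset)$.*

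**Proof.** We show from the leaves upward that the subtree at $\sigma$ has rank at most $p=\lfloor\Phi(\sigma)\rfloor$. This is clear at a leaf. At an internal node the rank is at most $(p-1)\oplus p=p$. □

Call rule $i$ *live* at a partial assignment $\sigma$ if $C_i$ is compatible with $\sigma$. By Lemma 3.1(c), the rule that fires on an input satisfying $\sigma$ is live at $\sigma$. In particular, there is always a live rule. Extending $\sigma$ can only remove live rules.

The next lemma shows that a single short term interacts with all live rules, both those after it and those before it.

**Lemma 4.2 (Pivot lemma).** *Let $d\ge0$ be an integer and $\sigma$ a partial assignment. Let $j$ be the least index such that $t_j$ is compatible with $\sigma$ and $|t_j\setminus\sigma|\le d+1$. Put $S=t_j\setminus\sigma$. Suppose that $i\ne j$ is live at $\sigma$ and that the pair formed by $i$ and $j$ has defect at most $d$. Then some $\ell\in S$ satisfies*
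$$\ell\in t_i\quad\text{or}\quad\bar\ell\in C_i.\tag{1}$$

We call $j$ the *pivot*. It exists because $t_m=\emptyset$, and it need not be live. The variables of $S$ are unassigned in $\sigma$.

**Proof.** Suppose first that $C_i$ and $t_j$ are incompatible. Both sets are consistent, so some $\ell\in t_j$ has $\bar\ell\in C_i$. Since $i$ is live, $\ell\notin\sigma$, and (1) holds. This covers the case $i>j$, because then $\delta(j,i)<\infty$.

It remains to treat $i<j$ with $C_i$ and $t_j$ compatible. Assume for a contradiction that $S\cap t_i=\emptyset$. We find a set $P\subseteq t_j$ that excludes $t_i$ at $j$ and has $|P\setminus\sigma|\le d$.

- If $|S|\le d$, take $P=t_j$.
- If $|S|=d+1$, then $S\subseteq t_j\setminus t_i$ has more than $\delta(i,j)$ elements. So $t_j-z$ excludes $t_i$ at $j$ for some $z\in S$. Take $P=t_j-z$.

The sets $\sigma,t_i,t_j$ are pairwise compatible, so $Q=\sigma\cup P$ is compatible with $t_i$. By Lemma 3.1(b), $Q$ is not $j$-closed. By Lemma 3.1(a), some $t_g$ with $g<j$ has at most one literal outside $Q$ and no literal whose negation is in $Q$. This term is compatible with $\sigma$, and
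$$|t_g\setminus\sigma|\le|P\setminus\sigma|+1\le d+1.$$
This contradicts the choice of $j$. □

## 5 Main result

### 5.1 Tree-like lists are exchange lists

**Theorem 1.** *Every tree-like list is an exchange list. Every tree of rank at most $k$ has an equivalent exchange list of width at most $k$.*

**Proof.** Pairs of incompatible terms have defect $0$. For the other pairs, Lemma 3.1(b) reduces the first assertion to the following claim, because $t_j$ and all the sets $t_j-z$ in Definition 3.2 contain $t_i\cap t_j$.

**Claim 1.** *Let $t_i$ and $t_j$, with $i<j$, be compatible terms of a tree-like list. Then no $j$-closed set $Q\supseteq t_i\cap t_j$ is compatible with $t_i$.*

We use induction on Definition 2.1.

*Basis.* A list with one rule has no pairs.

*Step.* Let $L$ be built from $\ell$, $U$ and $V=V',V''$, and suppose that such a set $Q$ exists. We first show that rules $i$ and $j$ come from the same list $W\in\{U,V\}$, and that $Q$ contains the associated literal $\lambda$. Here $\lambda=\ell$ for $U$ and $\lambda=\bar\ell$ for $V$.

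- If rule $j$ lies in the merged part, so does rule $i$. Their terms are compatible, so they received the same literal. That literal lies in $t_i\cap t_j\subseteq Q$.
- If rule $j$ lies in $V''$, the term $\{\ell\}$ precedes it, so $\bar\ell\in Q$. Since $Q$ is compatible with $t_i$, rule $i$ does not come from $U$.

Each term of $W$ appears in $L$ either unchanged or with $\lambda$ added. Since $Q$ is consistent and contains $\lambda$, this addition does not affect the criterion of Lemma 3.1(a). Hence $Q$ is also closed in $W$ at the position of rule $j$. The two original terms of $W$ are compatible, $Q$ contains their intersection, and $Q$ is compatible with the earlier one. This contradicts the inductive hypothesis and proves the claim.

The second assertion is Blum's bound, and follows by induction on the tree. A leaf gives a list with one rule. Otherwise, one subtree has rank at most $k-1$; let $\ell$ be the literal that leads to it. Take a tree-like list $U$ of width at most $k-1$ for that subtree, and a tree-like list $V$ of width at most $k$ for the other. Combine them with $V'$ empty. □

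### 5.2 Exchange lists of width $k$ define trees of rank at most $k$

Call a reduced tree for $f_L$ *faithful* to $L$ if the subcubes of its leaves are exactly the nonempty cells of $L$. A faithful tree has at most $m$ leaves.

**Theorem 2.** *Every exchange list $L$ of width $k$ has a faithful tree of rank at most $k$. A faithful tree of minimum rank can be computed in time polynomial in $n$ and $m$, with an exponent independent of $k$. If $L$ is tree-like, this minimum is also at most the rank of $G(L)$.*

**Proof.** *Existence.* Declare $\sigma$ terminal if exactly one rule is live, and put
$$\Phi(\sigma)=\max\{|t_i\setminus\sigma| : i\text{ is live at }\sigma\}.$$
At a nonterminal $\sigma$, apply Lemma 4.2 with $d=0$. Some live rule differs from the pivot, so $S$ is nonempty, say $S=\{\ell\}$. Every live rule satisfies (1) for this $\ell$, including the pivot if it is live.

A rule that is live at $\sigma+\ell$ must therefore have $\ell$ in its term, so $\Phi(\sigma+\ell)\le\Phi(\sigma)-1$. Also $\Phi(\sigma+\bar\ell)\le\Phi(\sigma)$. Lemma 4.1 gives a tree of rank at most $k$.

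By (1), each rule live at a node is live at exactly one of its children. Hence each rule with a nonempty cell is live at exactly one leaf, and it is the only live rule there. So the tree is faithful.

*Minimum rank.* Call $\sigma$ *whole* if its subcube is a union of cells. By Lemma 3.1(c), this means that $\sigma\subseteq C_i$ for every rule $i$ live at $\sigma$, which is easy to test. Every node of a faithful tree is whole.

There are at most $m^2$ whole assignments. To see this, take two inputs that satisfy a whole $\sigma$ and differ on every unassigned variable. If rules $i$ and $j$ fire on them, then $\sigma=C_i\cap C_j$.

We can now use dynamic programming over whole assignments. Put $R(\sigma)=0$ if $\sigma$ describes one cell. Otherwise let $R(\sigma)$ be the minimum of $R(\sigma+x)\oplus R(\sigma+\bar x)$ over unassigned variables $x$ for which both extensions are whole, or $\infty$ if there is none. Since $\oplus$ is monotone, $R(\emptyset)$ is the minimum rank of a faithful tree, and the minimizing choices give such a tree.

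*Tree-like lists.* Removing the repeated queries from $G(L)$ gives a faithful tree and does not increase the rank. □

Theorems 1 and 2 together give the characterization.

**Corollary 1.** *For every Boolean function $f$, the rank $r(f)$ equals the least width of an exchange list for $f$.*

### 5.3 Lists of positive defect

In this subsection $1\le k\le n$.

**Theorem 3.** *If $L$ has width at most $k$ and defect at most $d<\infty$, then*
$$r(f_L)\le(2d+2)\,\min\{\,k\ln(4en/k),\ \ln(2^km)\,\}.$$

**Proof.** Declare $\sigma$ terminal if exactly one rule is live. Give each live rule the weight $2^{|t_i\setminus\sigma|}$, and let $W(\sigma)\ge1$ be the total weight. It never increases when $\sigma$ is extended.

At a nonterminal $\sigma$, Lemma 4.2 gives a nonempty set $S$ of at most $d+1$ literals. Every live rule, including the pivot if it is live, satisfies (1) for some member of $S$. So one literal $\ell\in S$ satisfies (1) for rules of total weight at least $W(\sigma)/(d+1)$. When $\ell$ is made true, each of these rules loses half its weight or ceases to be live. Therefore
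$$W(\sigma+\ell)\le\Bigl(1-\frac1{2d+2}\Bigr)W(\sigma),$$
and Lemma 4.1 applies with $\Phi=(2d+2)\ln W$.

Clearly $W(\emptyset)\le2^km$. The rules live at $\emptyset$ have consistent terms. These terms are distinct, since a repeated term has an inconsistent closure at its second occurrence. Hence also
$$W(\emptyset)\le\sum_{s\le k}\binom ns4^s\le(4en/k)^k.\qquad\square$$

So far the outputs have played no part. Let $\delta^\circ(L)$ be the maximum of $\delta(i,j)$ over the pairs with $b_i\ne b_j$, or $0$ if there are none. A bound on $\delta^\circ$ puts no condition on pairs with equal outputs, and the cells need not be subcubes.

**Theorem 4.** *Let $L$ have width at most $k$. If $\delta^\circ(L)=0$, then $r(f_L)\le2k$. If $\delta^\circ(L)\le d<\infty$, then $r(f_L)\le1+(4d+4)k\ln(4en/k)$.*

**Proof.** Declare $\sigma$ terminal if all live rules have the same output, and put $\Phi(\sigma)=0$ there. At a nonterminal $\sigma$, consider the live rules with output $b$. Let $w_b$ be the maximum of $|t_i\setminus\sigma|$ over these rules, and let $W_b$ be their total weight. If $j$ is the pivot and $c=1-b_j$, Lemma 4.2 applies to every live rule with output $c$.

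For $d=0$, put $\Phi=w_0+w_1$ at nonterminal assignments. This is at least $1$. Indeed, take live rules $i<i'$ with different outputs. If $t_i\subseteq\sigma$, then $t_i$ would be compatible with $C_{i'}$, giving $\delta(i,i')=\infty$. Now making the literal of $S$ true either lowers $w_c$ or leads to a terminal assignment.

For general $d$, put $\Phi=1+(2d+2)\ln(W_0W_1)$ at nonterminal assignments. Choose $\ell$ as in Theorem 3, counting only rules with output $c$. Making $\ell$ true either multiplies $W_c$ by at most $1-1/(2d+2)$ or leads to a terminal assignment.

In both cases $\Phi$ never increases when $\sigma$ is extended, so Lemma 4.1 gives the bound. □

## 6 Lists of defect one that need large trees

### 6.1 The construction

We start from a matrix with rows $0,1$ and columns $0,1,2$:
$$\mu=\begin{pmatrix}1&2&6\\4&3&5\end{pmatrix}.$$
It has two properties.

**(M1)** *If $\mu(p',q')<\mu(p,q)$, then $\mu(p',q)<\mu(p,q)$ or $\mu(p,q')<\mu(p,q)$.*

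A failure would require the two smallest entries of a $2\times2$ submatrix to lie in different rows and different columns. In the three submatrices these entries are $\{1,2\}$, $\{1,4\}$ and $\{2,3\}$, and each pair shares a row or a column.

**(M2)** *Every row $p$ has an escape, meaning an entry $(p^*,q^*)$ with $\mu(p^*,q^*)<\mu(p,q^*)$. Every column $q$ has an escape, meaning an entry $(p^*,q^*)$ with $\mu(p^*,q^*)<\mu(p^*,q)$.*

We fix the escape $(1,2)$ for row $0$ and $(1,1)$ for column $0$. For row $1$ and for columns $1$ and $2$ we fix the escape $(0,0)$.

Let $h\ge1$ and $M=2h2^h$. We use a variable $x_u$ for each $u\in\{0,1\}^h\times\{1,\dots,M\}$, and a variable $y_v$ for each $v\in\{0,1,2\}^h\times\{1,\dots,M\}$. The first $h$ coordinates of an index are its *digits*. The last coordinate, written $u_*$ or $v_*$, is its *tag*. The number of variables is
$$(2^h+3^h)M\le4h6^h\le2\cdot12^h.\tag{2}$$

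Order the pairs $(u,v)$ by the increasing lexicographic order of their keys
$$\bigl(\mu(u_1,v_1),\dots,\mu(u_h,v_h),u_*,v_*\bigr),$$
and write $\prec$ for this order. The keys are distinct because $\mu$ is injective.

**Lemma 6.1.** *If $(u',v')\prec(u,v)$, then $(u',v)\prec(u,v)$ or $(u,v')\prec(u,v)$.*

**Proof.** Suppose that the keys first differ at a position $s\le h$. Then $u',v'$ have the same digits as $u,v$ before $s$, and (M1) applies at position $s$. Otherwise all digits agree. If $u'_*<u_*$, take $(u',v)$. If $u'=u$, take $(u,v')$. □

The list $H_h$ consists of:

1. the rules $(\{x_u,y_v\},\ u_*\bmod2)$, in the order $\prec$;
2. the rules $(\{x_u\},0)$, in any order;
3. the rule $(\emptyset,0)$.

For $\kappa\ge1$, take $\kappa$ copies of $H_h$ on disjoint sets of variables. The list $H_h^\kappa$ has one rule for each $\kappa$-tuple of rules, one from each copy, and the tuples are ordered lexicographically. The term of a tuple is the union of its terms, and its output is the parity of its outputs.

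The first true tuple consists of the rules that fire in the separate copies. So $H_h^\kappa$ has width $2\kappa$ and computes the parity of the $\kappa$ copies.

**Lemma 6.2.** *$H_h^\kappa$ has defect at most $1$.*

**Proof.** For any $i<j$ in $H_h$, there is a term before $t_j$ of the form
$$Y+\ell,\qquad\text{where }\ell\in t_i,\quad Y\subseteq t_j,\quad |Y|\le1.\tag{3}$$
If $t_i$ is a singleton, take $t_i$ itself. Otherwise $t_i=\{x_{u'},y_{v'}\}$. If $t_j$ is a pair, use Lemma 6.1. If $t_j=\{x_u\}$, take $\{x_u,y_{v'}\}$. If $t_j=\emptyset$, take $\{x_{u'}\}$.

Now take $i<j$ in $H_h^\kappa$, and consider the first copy in which their tuples differ. Form a third tuple from their common rules in the earlier copies, the rule (3) in this copy, and the last rule in each later copy. This tuple precedes $j$. Its term contains $\ell\in t_i$, and its other literals lie in $(t_i\cap t_j)\cup Y$.

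Thus every superset of $(t_i\cap t_j)\cup Y$ excludes $t_i$ at $j$. So $\delta(i,j)$ is finite, and only a literal of $Y$ can be counted in it. □

### 6.2 Complexity

**Lemma 6.3.** *Every decision tree for the function of $H_h^\kappa$ has rank at least $\kappa h$ and size at least $2^{\kappa h^2}$.*

**Proof.** We may assume that the tree is reduced. We describe a family of walks from its root.

A walk keeps, for each copy, a *position* $(\alpha,\beta)\in\{0,1\}^s\times\{0,1,2\}^s$. The number $s$ is the *level* of the copy and starts at $0$. The copy is *open* while $s<h$. A variable $x_u$ of the copy is *inside* if its digits begin with $\alpha$, and $y_v$ is inside if its digits begin with $\beta$.

A variable $x_{u'}$ that is not inside is *dominated* if, at the first index $a$ with $u'_a\ne\alpha_a$,
$$\mu(\alpha_a,\beta_a)<\mu(u'_a,\beta_a).$$
Likewise, a variable $y_{v'}$ that is not inside is dominated if $\mu(\alpha_a,\beta_a)<\mu(\alpha_a,v'_a)$ at the first index $a$ with $v'_a\ne\beta_a$. Domination persists when the position is extended. If $x_u$ and $y_v$ are inside, comparing keys gives
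$$(u,v)\prec(u',v)\ \text{ for dominated }x_{u'},\qquad (u,v)\prec(u,v')\ \text{ for dominated }y_{v'}.\tag{4}$$

A node is *active* if it queries an inside variable of an open copy. At any other internal node, the walk follows the $0$-edge. At an active node it makes one of two moves.

- **Pass.** Follow the $0$-edge and keep the position. At most $2^h-1$ passes are allowed at each level of each copy.
- **Descend.** Follow either edge. Regard digit $s+1$ of the queried variable as a row of $\mu$ if the variable is an $x_u$, and as a column if it is a $y_v$. Extend the position to $(\alpha p^*,\beta q^*)$, where $(p^*,q^*)$ is the escape of that row or column.

By (M2), the queried variable is dominated after a descent.

**Claim 2.** *No walk reaches a leaf while some copy is open.*

Consider an open copy. Each of its variables that has been set to $1$ was set in a descent, and so is dominated. Each queried variable that is still inside was set in a pass, so there are fewer than $h2^h$ of these.

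Fix strings of $h$ digits that extend $\alpha$ and $\beta$. There are $h2^h$ tags of each parity. Hence we can find unqueried inside variables $y_v$, $x_{u^0}$ and $x_{u^1}$, where the tag of $u^0$ is even and the tag of $u^1$ is odd.

For $u\in\{u^0,u^1\}$, complete the current assignment by setting $x_u=y_v=1$ and all other unqueried variables to $0$. The rule with term $\{x_u,y_v\}$ then fires in this copy. Otherwise some true pair $(u',v')$ precedes $(u,v)$, and by Lemma 6.1 so does $(u',v)$ or $(u,v')$. This contradicts (4), since all the other true variables of the copy are dominated.

The two completed inputs reach the current node. They agree on all other copies and give different outputs in this one. So the node is not a leaf, which proves the claim. It follows that every walk makes exactly $\kappa h$ descents before it ends.

*Rank.* Consider the walks that never pass. We show by induction on $q$ that a node reached with $q$ descents remaining roots a subtree of rank at least $q$. This is trivial for $q=0$. For $q\ge1$, Claim 2 shows that the walk comes to an active node. Both children of that node can be reached with $q-1$ descents remaining, so its subtree has rank at least $(q-1)\oplus(q-1)=q$. At the root, $q=\kappa h$.

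*Size.* Choose a number in $\{0,\dots,2^h-1\}$ for each copy and each level $s<h$. Consider the walk that passes that many times at that level and then descends along the $1$-edge. By Claim 2 it uses all $\kappa h$ numbers. They can be recovered by replaying its path, because at an active node a $0$-edge is a pass and a $1$-edge is a descent. So the $(2^h)^{\kappa h}$ choices lead to distinct leaves. □

**Theorem 5.** *Let $2\le k\le n/12$ and $h=\lfloor\log_{12}(n/k)\rfloor$. There is a list on $n$ variables with positive terms, width at most $k$ and defect at most $1$, for which every equivalent tree has rank at least $\lfloor k/2\rfloor h$ and size at least $2^{\lfloor k/2\rfloor h^2}$.*

*Consequently, fix $d\ge1$ and consider the functions computed by lists of width at most $k$ and defect at most $d$. Their largest rank is $\Theta(k\log(n/k))$, and their largest minimum tree size is $2^{\Theta(k\log^2(n/k))}$. The constants depend only on $d$.*

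**Proof.** Take $H_h^\kappa$ with $\kappa=\lfloor k/2\rfloor$. By (2) it uses at most $k12^h\le n$ variables. Lemmas 6.2 and 6.3 give the lower bounds.

Theorem 3 gives a reduced tree of rank at most $R=(2d+2)k\ln(4en/k)$, and $R\ge k$. If $R\le n$, its size is at most $(en/R)^R\le(en/k)^R$, because $(en/r)^r$ increases for $r\le n$. If $R>n$, its size is at most $2^n\le(en/k)^R$. □

**Corollary 2.** *For infinitely many $N$, there is a Boolean function that is constant on each part of a partition of the cube into $N$ subcubes, and all of whose decision trees have size $N^{\Omega(\log N)}$.*

**Proof.** By Lemmas 6.2 and 3.1(c), the cells of $H_h$ are subcubes. Each rule fires on the input whose true variables are exactly those of its term, so no cell is empty. By (2), their number $N$ satisfies $6^h\le N\le4\cdot144^h$. By Lemma 6.3, every tree has size at least $2^{h^2}$. □

Negating the terms that describe these cells gives an unsatisfiable *hitting formula* with $N$ clauses, that is, one in which every input falsifies exactly one clause. A tree-like resolution refutation yields a decision tree of no larger size that finds this clause, and hence computes the function. Such refutations therefore have size $N^{\Omega(\log N)}$, which strengthens the size separation in [FHRSV, Theorem 4.14].

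## 7 Comparing the characterizations and conclusions

Compared with tree-like lists, exchange lists have three advantages.

- They are defined by a test on pairs of rules, with no decomposition of the list and no order on the literals.
- They form a strictly larger class, and the parameter that matches rank is the ordinary width.
- The characterization extends to lists that violate the axiom, with a loss that Theorem 5 determines for every fixed defect.

The conversion of Theorem 2 can also improve on $G(L)$ when $L$ is tree-like. Suppose that $G(L)$ is reduced, queries $x$ and then $y$ on both branches, and continues with subtrees of ranks $1,1,2,0$. Its rank is $(1\oplus1)\oplus(2\oplus0)=3$. Querying $y$ first gives a faithful tree of rank $(1\oplus2)\oplus(1\oplus0)=2$. We do not claim a better running time than the algorithms of [G] on the lists to which they apply.

Two questions remain open.

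1. Is the factor $d+1$ in Theorem 3 necessary? For lists of arbitrary finite defect, our results place the largest rank between $\Omega(k\log(n/k))$ and $O(k^2\log(n/k))$.
2. Can the bound $2k$ in Theorem 4 be lowered to $k$?
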